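# Asymptotically Bayes-Optimal Imputation and Decomposition of Sparsely Observed Gaussian Linked Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrices that share rows or columns are often modeled as a sum of low-rank modules, each present in some of the matrices. We determine how accurately such data can be imputed and decomposed when most entries are missing at random, with a different sampling rate for each matrix. We assume independent Gaussian factors and noise, a fixed number of matrices, and ranks that are a fraction $\rho$ of the growing dimensions. The number of observations is proportional to the number of parameters. For positive noise, the Bayes error in each sampled matrix converges as $\rho\to0$ to a value given by a finite-dimensional convex program. An empirical Bayes algorithm comes arbitrarily close to this error in polynomial time, without knowing the modules, ranks, signal sizes or noise levels. A minimum cut determines which matrices are recoverable. For small fixed $\rho$ and no noise, those on one side of the cut are imputed with vanishing mean squared error. Apart from ties, the error for the others stays bounded away from zero for every method at every positive noise level. For rectangular modules whose scales do not vary across matrices, and under a connectivity condition, the Bayes error is also attained for each module and for matrices that are entirely missing.

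## 1 Introduction

Many studies produce several matrices that are linked by their rows or columns, such as several molecular platforms measured on several cohorts. Integrative factorizations express these data as a sum of low-rank terms that are shared or specific. Examples are JIVE (Lock et al., 2013) and SLIDE (Gaynanova and Li, 2019) for one shared dimension, and BIDIFAC (Park and Lock, 2020; Lock et al., 2022) for two. Lock (2024) fit a Gaussian factor version of the bidimensional model by empirical variational Bayes, and found in simulations that using the links greatly improves imputation. The theory in that article concerns uniqueness and descent of the objective. It leaves open how small the error can be, how many entries each matrix needs, and what is lost by not knowing which structure is shared.

Existing guarantees for linked matrices give rates. Gunasekar et al. (2015) and Alaya and Klopp (2019) analyze convex methods, with bounds that involve unspecified constants and logarithmic factors. Cai et al. (2016) and Zhou et al. (2021) treat missing submatrices. For one incoherent matrix, sample sizes of optimal order are known (Hariri, 2026; Yan et al., 2026). These results allow more general signals than ours. However, linking a few matrices of similar size changes the required sample size by a constant factor, so measuring its benefit requires sharp constants.

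Sharp constants have been studied mainly for a single matrix. Replica calculations (Kabashima et al., 2016) and experiments (Parker et al., 2014; Romanov and Gavish, 2018) indicate that message passing succeeds near the parameter count. Xu et al. (2025) derive the Bayes error under dense random measurements. For fully observed spiked matrices with block-dependent noise, the limits are known from Behne and Reeves (2022) and Guionnet et al. (2022).

In this article we obtain sharp answers for any fixed pattern of links, modules and sampling rates, in the Gaussian model with small proportional ranks. Theorem 4 gives the Bayes error and an adaptive algorithm that attains it. Theorem 5 identifies the recoverable matrices, and shows that comparing the total numbers of observations and parameters is not enough. Theorem 6 treats the decomposition and blockwise imputation. The algorithm is optimal because the potential that governs its error is convex in the logarithms of the signal-to-noise ratios, so it has no suboptimal fixed point.

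## 2 Notation and Setting

Bold capitals denote matrices, square brackets index entries, and $\circ$ is the entrywise product. There are finitely many row sets and column sets, and set $a$ has size $n_a$, with $n_a/n\to\nu_a>0$. A *block* $e=ab$ is a matrix on row set $a$ and column set $b$. We view the finitely many blocks as the edges of a bipartite graph. Several blocks may have the same two sets, and we call these *parallel*. A block is parallel to itself.

Module $k=1,\dots,K$ has rank $H_k$, with $H_k/n\to\rho r_k>0$, and loadings $\theta_{ek}\ge0$. The model is
$$
\mathbf X_e=\mathbf S_e+\sigma_e\mathbf E_e,\qquad \mathbf S_e=\frac1{\sqrt{\rho n}}\sum_{k=1}^K\theta_{ek}\mathbf U_{ak}\mathbf U_{bk}^T, \tag{1}
$$
where the matrices $\mathbf U_{ak}:n_a\times H_k$ and $\mathbf E_e$ have independent standard normal entries. In bidimensional factorization, the blocks with $\theta_{ek}>0$ form a rectangle of row sets and column sets. Components with different variances are represented by different $k$.

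Each entry of $\mathbf X_e$ is observed independently with probability
$$
p_e=\rho m_e/(\nu_a\nu_b)<1,
$$
and $\boldsymbol\Omega_e$ indicates the observed entries. In units of $\rho n^2$, block $e$ thus has $m_e$ observations and $\mathbf U_{ak}$ has $\nu_ar_k$ parameters. A block is *sampled* if $m_e>0$, and we assume that every sampled block contains some module. Missing rows or columns, in fixed proportions, become unsampled blocks after splitting the sets.

The loss is $\|\hat{\mathbf S}_e-\mathbf S_e\|_F^2/(n_an_b)$. We write $\mathrm{MMSE}_e$ for its smallest expectation over all estimators, including those that know every hyperparameter. The values $\nu,r,\theta,\sigma,m$ are fixed, and $n\to\infty$ is always the first limit taken.

## 3 Single-module results

We begin with one module that has signal-to-noise ratio $\kappa_e\ge0$ in each sampled block. Define
$$
G(\kappa)=\min_{0\le q_a<1}\Big\{\sum_{e=ab}\kappa_e^2(1-q_aq_b)-\sum_a\nu_a\big[q_a+\log(1-q_a)\big]\Big\}. \tag{2}
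$$
The stationarity equations are
$$
\frac{\nu_aq_a}{1-q_a}=\sum_{e=ab}\kappa_e^2q_b, \tag{3}
$$
where the sum is over the sampled blocks at $a$. These are the overlap equations for a rank-one matrix in block-dependent noise (Behne and Reeves, 2022; Guionnet et al., 2022). The additional property that we need is part (b) below.

**Proposition 1.** *(a) The minimizer $q(\kappa)$ in (2) is unique and is the largest solution of (3). It is continuous and nondecreasing in $\kappa$, and $\partial G/\partial\kappa_e^2=1-q_aq_b$.*

*(b) $G$ is a convex function of the logarithms of the nonzero $\kappa_e$.*

We will see that missing entries act as extra noise, at a level $t_e$ that depends on the error in all modules. Given $t_e>0$ for the sampled blocks, let $\kappa_{ek}=\theta_{ek}/\sqrt{t_e}$ and $q_{\cdot k}=q(\kappa_{\cdot k})$. For every block, set
$$
V_e(t)=\sum_kr_k\theta_{ek}^2(1-q_{ak}q_{bk}).
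$$

**Proposition 2.** *If all $\sigma_e>0$, the equations*
$$
m_et_e=\sigma_e^2+V_e(t),\qquad e\text{ sampled}, \tag{4}
$$
*have a unique solution $t^*$. It minimizes*
$$
\Psi(t)=\sum_kr_kG(\kappa_{\cdot k})+\sum_{e\text{ sampled}}\Big[\frac{\sigma_e^2}{t_e}-m_e+m_e\log\frac{m_et_e}{\sigma_e^2}\Big],
$$
*which is strictly convex in $\log t$. If $m_et_e\le\sigma_e^2+V_e(t)$ for all sampled $e$, then $t\le t^*$. The values*
$$
v_e^*=V_e(t^*)
$$
*are nondecreasing in $\sigma$ and continuous in $m\ge0$.*

All proofs are in Appendix A.

## 4 Empirical Bayes imputation

A *word* is a product of sampled blocks and their transposes in which adjacent index sets agree, such as $\mathbf Y_{12}\mathbf Y_{22}^T\mathbf Y_{21}$. A *polynomial* is a linear combination of words of the same shape. For a single matrix, a polynomial is just a rule for shrinking singular values.

Let $\bar L$ be the mean diagonal entry of a word $L$ from a set to itself, with $\bar L=1$ for the empty word. For a word $w$ with the shape of block $e$, define
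$$
\operatorname{div}_ew=\sum_{w=L\mathbf Y_eR}\bar L\,\bar R,
$$
and extend this linearly to polynomials.

**Algorithm 1** (Imputation, with degree $d$ and $T$ iterations)

1. For each sampled block, set $\hat{\mathbf S}_e=\mathbf 0$ and let $\hat p_e$ be the observed fraction.
2. For each sampled block, set $\mathbf Y_e=\hat{\mathbf S}_e+\hat p_e^{-1}\boldsymbol\Omega_e\circ(\mathbf X_e-\hat{\mathbf S}_e)$.
3. For each sampled block, minimize $\|\mathbf Y_e-f(\mathbf Y)\|_F^2$ over polynomials $f$ of degree at most $d$ such that $\operatorname{div}_{e'}f=0$ for all sampled $e'$ parallel to $e$. Set $\hat{\mathbf S}_e=f(\mathbf Y)$.
4. Perform Steps 2 and 3 a total of $T$ times.

Step 3 is least squares with linear constraints, so the cost is $O(n^3)$ for fixed $d$ and $T$. The constraint prevents the fit from following the noise. It comes from orthogonal and turbo message passing (Ma and Ping, 2017; Xue et al., 2017, 2019). Polynomial denoisers for one matrix were studied by Semerjian (2024).

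**Proposition 3.** *For fixed $\rho,d,T$ and any $\sigma\ge0$, the loss of Algorithm 1 in each sampled block converges in probability to a constant. This constant is nonincreasing in $d$ and $T$.*

Thus $d$ and $T$ set a computing budget, and asymptotically they cannot be too large. Let $v_e(\rho)$ be the limit of the constant as $d,T\to\infty$.

**Theorem 4.** *In model (1), suppose that all $\sigma_e>0$. For every sampled block,*
$$
\lim_{\rho\to0}v_e(\rho)=v_e^*.
$$
*For every block, sampled or not,*
$$
\liminf_{\rho\to0}\ \liminf_{n\to\infty}\ \mathrm{MMSE}_e\ge v_e^*.
$$

In this limit, knowing the modules and having unlimited computation gives no advantage in any sampled matrix.

## 5 Recovery thresholds

Let $\mathcal N_{ak}$ be the set of sampled blocks at $a$ that contain module $k$. For a set $\mathcal F$ of sampled blocks, define
$$
\operatorname{par}(\mathcal F)=\sum_{(a,k):\ \emptyset\ne\mathcal N_{ak}\subseteq\mathcal F}\nu_ar_k,\qquad m(\mathcal F)=\sum_{e\in\mathcal F}m_e,\qquad \Delta=\operatorname{par}-m.
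$$
The deficit $\Delta(\mathcal F)$ is the number of parameters that appear only in $\mathcal F$, less the number of observations there. It is supermodular, so it has a smallest maximizer $\mathcal F_-$ and a largest maximizer $\mathcal F_+$. These agree unless $m$ lies on one of finitely many hyperplanes. They correspond to minimum cuts in the network that sends $\nu_ar_k$ units from each pair $(a,k)$ to the blocks in $\mathcal N_{ak}$, where block $e$ has capacity $m_e$.

**Theorem 5.** *In model (1), there are positive constants $\rho_0,C,c$, not depending on $\sigma$, such that the following hold for each sampled block $e$.*

*(a) If $e\notin\mathcal F_+$, then $v_e(\rho)\le C\max_{e'}\sigma_{e'}^2$ for all $\rho<\rho_0$ and all $\sigma\ge0$. In particular, $v_e(\rho)=0$ without noise.*

*(b) If $e\in\mathcal F_-$, then $\liminf_{\rho\to0}\liminf_{n\to\infty}\mathrm{MMSE}_e\ge c$ whenever all noise levels are positive.*

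All sampled matrices are therefore recovered when $m(\mathcal F)>\operatorname{par}(\mathcal F)$ for every nonempty $\mathcal F$. This is the strict form of Hall's condition for assigning each parameter its own observation.

As an example, take a $2\times2$ design with all nine rectangular modules and $\nu_a=r_k=1$. A block analyzed alone has threshold $m_e=8$. In the linked analysis, Hall's condition is as follows.

| Blocks in $\mathcal F$ | $m(\mathcal F)$ must exceed |
|---|---|
| any one | 4 |
| two in the same row or column | 10 |
| any three | 16 |
| all four | 24 |

With equal sampling the threshold falls from 8 to 6. It falls to 4 for a block whose neighbors are well sampled. If $(m_{11},m_{12},m_{21},m_{22})=(4.5,4.5,7.8,7.8)$, there are more observations than parameters, yet $\mathcal F_\pm=\{11,12\}$ and the first row of blocks is not recoverable. The second row is recovered, although neither of its blocks is recoverable alone.

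## 6 Decomposition and blockwise imputation

We now specialize to rectangular modules.

**Condition R.** There are no distinct parallel blocks. Each module has $\theta_{ek}=\theta_k>0$ on a rectangle $\mathcal R_k$ and $\theta_{ek}=0$ elsewhere. The rectangles belong to a known list of candidates. The sampled blocks of each candidate form a nonempty connected graph, and no two candidates have the same sampled blocks.

If every block is sampled, the list may contain all rectangles. Let $\mathbf S_e^{\mathcal R}$ be the part of $\mathbf S_e$ due to the modules with $\mathcal R_k=\mathcal R$. We estimate it by regression on words, using moments to supply the unobserved inner products.

Take the last matrices $\mathbf Y$ from Algorithm 1, and multiply all $n_a\times n_b$ matrices by $\sqrt{n/(n_an_b)}$. Put $\vartheta_k=\theta_k/\sqrt\rho$ and $c_{\mathcal R,l}=\sum_{k:\mathcal R_k=\mathcal R}\rho r_k\vartheta_k^{2l}$. For $e\in\mathcal R$, up to an error $o_P(1)$,
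$$
\frac1n\operatorname{Tr}\big[(\mathbf S_e^{\mathcal R})^Tw(\mathbf Y)\big]=\sum_{l\ge1}c_{\mathcal R,l}\sum_{w=L_0A_1L_1\cdots A_{2l-1}L_{2l-1}}\bar L_0\bar L_1\cdots\bar L_{2l-1}. \tag{5}
$$
Here each $A_j$ is a single letter from a block of $\mathcal R$, and each $L_j$ is a possibly empty word from a set to itself.

For sampled $e$, the observable quantity $n^{-1}\operatorname{Tr}[\mathbf Y_e^Tw(\mathbf Y)]$ has the same expansion with unrestricted letters. Its coefficient $c(\gamma)$ depends on the closed walk $\gamma=(e,A_1,\dots,A_{2l-1})$, and
$$
c(\gamma)=\sum_{\mathcal R\supseteq\gamma}c_{\mathcal R,l}\qquad\text{for }l\ge2. \tag{6}
$$
Let $l_0$ be one more than the number of sampled blocks.

**Algorithm 2** (Decomposition, with accuracy $h$)

1. Solve the observable expansions for $c(\gamma)$, in order of increasing length.
2. For $l\ge l_0$ and each candidate, choose a closed walk of length $2l$ that uses exactly its sampled blocks. Solve the triangular system (6) for the $c_{\mathcal R,l}$.
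3. For $l<l_0$, approximate $\vartheta^{2l}$ within $1/h$ on $[0,h]$ by a linear combination of the powers $\vartheta^{2j}$, $j\ge l_0$. Estimate $c_{\mathcal R,l}$ by the same combination of the $c_{\mathcal R,j}$.
4. Regress $\mathbf S_e^{\mathcal R}$ on the words of length at most $d$, using (5) in the normal equations, and undo the scaling.

**Theorem 6.** *Assume model (1), Condition R, and that all $\sigma_e>0$. Let $e=ab$ be any block, sampled or not, and let $\mathcal L$ be any set of candidates that contain $e$. The loss of Algorithm 2 for $\sum_{\mathcal R\in\mathcal L}\mathbf S_e^{\mathcal R}$ converges in probability as $n\to\infty$. Letting $h\to\infty$, then $d,T\to\infty$, and then $\rho\to0$, it tends to*
$$
\sum_{k:\,\mathcal R_k\in\mathcal L}r_k\theta_k^2\big(1-q_{ak}q_{bk}\big),\qquad\text{evaluated at }t=t^*.
$$
*No estimator has a smaller limiting expected loss.*

## 7 Conclusion and discussion

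For Gaussian linked matrices of small proportional rank, one convex program gives the optimal error for imputation and, under Condition R, for decomposition. A minimum cut gives the set of recoverable matrices. Both are inexpensive to compute, so they could guide the allocation of measurements across platforms and cohorts.

The results have limitations. Optimality is proved as $\rho\to0$, and recovery means vanishing mean squared error. The lower bounds require positive noise, however small. We give no rates for $\rho_0$, $d$ or $T$, and the number of words grows exponentially in $d$. The algorithms therefore establish what is possible in polynomial time, and we have not tested them numerically. It would be useful to learn whether a cheaper rule, such as the variational method of Lock (2024), attains the same thresholds.

## Appendix A Proofs

### A.1 Proofs of Propositions 1 and 2

Write $\bar q=1-q$.

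*Proof of Proposition 1.* The problem separates over the components of the graph $\{e:\kappa_e>0\}$, so assume that this graph is connected. A minimizer exists. It solves (3), since the derivative in $q_a$ is nonpositive at $q_a=0$.

Write (3) as $q=\Phi(q)$. The map $\Phi$ is increasing, and $\Phi(\lambda q)>\lambda\Phi(q)$ for positive $q$ and $0<\lambda<1$. A nonzero solution is positive by connectedness. If $q,q'$ are positive solutions with $\lambda=\min_aq_a/q_a'<1$, then $q\ge\Phi(\lambda q')>\lambda q'$, a contradiction. So there is at most one nonzero solution.

Call $\kappa$ *subcritical* if $2\sum_e\kappa_e^2c_ac_b\le\sum_a\nu_ac_a^2$ for all $c\ge0$. In that case, multiplying (3) by $q_a$ and summing shows that $q=0$. Otherwise $0$ is not a local minimum, and the minimizer is the positive solution. Uniqueness gives continuity and the derivative formula. Iterating $\Phi$ from $q=1$ gives monotonicity.

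For (b), move $\log\kappa^2$ along a line with direction $\delta$. The subcritical points form an interval, on which $G=\sum_e\kappa_e^2$ is convex. Elsewhere, also move $q_a$ in the direction $q_a\psi_a$, and put $o_a=q_a/\bar q_a$ and $\pi_e=q_aq_b$. By (3), the joint second derivative of the objective in (2) is
$$
\sum_{e=ab}\kappa_e^2\Big[(1-\pi_e)\delta_e^2-2\pi_e\delta_e(\psi_a+\psi_b)+\pi_e\big\{(\psi_a-\psi_b)^2+o_a\psi_a^2+o_b\psi_b^2\big\}\Big].
$$
The first two terms in the bracket sum to at least $-\pi_e^2(\psi_a+\psi_b)^2/(1-\pi_e)$. By Cauchy–Schwarz,
$$
o_a\psi_a^2+o_b\psi_b^2\ge\frac{o_ao_b}{1+o_a+o_b}(\psi_a+\psi_b)^2=\frac{\pi_e}{1-\pi_e}(\psi_a+\psi_b)^2.
$$
Hence every bracket is nonnegative. The form is positive definite when $\delta=0$, so $q$ is smooth here and $G''\ge0$. As $G$ is continuously differentiable, it is convex on the whole line. ∎

We record one more inequality. For $c\ge0$ we have $2\sum_e\kappa_e^2c_ac_b\le\sum_a\nu_ac_a^2/\bar q_a$. On a subcritical component this is the definition. On any other it follows from (3) and $2c_ac_b\le c_a^2q_b/q_a+c_b^2q_a/q_b$. Take $c=\bar q$ on a vertex set $\mathcal P$ and $c=0$ elsewhere. With (3), this gives
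$$
\sum_{a\in\mathcal P}\sum_{e=ab}\kappa_e^2\bar q_aq_b+\sum_{e=ab:\ a,b\in\mathcal P}\kappa_e^2\bar q_a\bar q_b\le\sum_{a\in\mathcal P}\nu_a\big(q_a+\tfrac12\bar q_a\big)\le\sum_{a\in\mathcal P}\nu_a. \tag{7}
$$
Since $1-q_aq_b=\bar q_aq_b+q_a\bar q_b+\bar q_a\bar q_b$, a special case is
$$
\sum_e\kappa_e^2(1-q_aq_b)\le\sum_a\nu_a. \tag{8}
$$

*Proof of Proposition 2.* By Proposition 1 and $G\ge0$, the function $\Psi$ is strictly convex and coercive in $\log t$, and its stationarity equations are (4). The map $t\mapsto(\sigma^2+V(t))/m$ is continuous, bounded and nondecreasing. If $mt\le\sigma^2+V(t)$, its iterates increase to a solution, so $t\le t^*$. This also gives monotonicity in $\sigma$.

Finally, write (4) as $x_e(\sigma_e^2+V_e)=m_e$, with $x_e=1/t_e$, and with $x_e=0$ on unsampled blocks. The solution is unique and locally bounded, and the equations are continuous on $x\ge0$. It is therefore continuous in $m$. ∎

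### A.2 Proof of Proposition 3

Multiply each block by $\sqrt{\rho n/(n_an_b)}$, which does not affect Algorithm 1. Write $\operatorname{tr}=\operatorname{Tr}/n$, with inner product $\langle A,B\rangle=\operatorname{tr}A^*B$ and norm $\|\cdot\|_2$. The loss becomes $\|\hat{\mathbf S}_e-\mathbf S_e\|_2^2/\rho$.

Let $\mathbf Z_e$ be further independent standard Gaussian blocks. Traces of polynomials in $\mathbf U_{ak}/\sqrt{n_a}$ and $\mathbf Z_e/\sqrt n$ converge to sums over noncrossing pairings. The limits are traces of bounded operators $u_{ak},z_e$ in an algebra with a faithful trace, where the identity on set $a$ becomes a projection $1_a$ of trace $\nu_a$ (Voiculescu, 1991; Mingo and Speicher, 2017). We use the following standard consequences.

* For a word $w$ in $u,z$,
$$
\operatorname{tr}(z_e^*w)=\sum_{w=Lz_eR}\operatorname{tr}L\,\operatorname{tr}R. \tag{9}
$$
* Distinct words of length $l$ in $z$ are linearly independent modulo polynomials in $u,z$ of degree less than $l$ in $z$.
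* By the Marchenko–Pastur law, $\|z_e\|\le\sqrt{\nu_a}+\sqrt{\nu_b}$ and $\|u_{ak}^*u_{ak'}-\delta_{kk'}\|=O(\sqrt\rho)$ in operator norm.

Put $s_e=\sum_k\theta_{ek}u_{ak}u_{bk}^*$ and $y_e=s_e+\sqrt{t_e}z_e$. Let $V_e^{\rho,d}(t)$ be the minimum of $\|f(y)-s_e\|_2^2/\rho$ over polynomials of degree at most $d$ that are orthogonal to $z_{e'}$ for all parallel $e'$. By (9),
$$
\langle f(y),z_{e'}\rangle=\sqrt{t_{e'}}\,\nu_a\nu_b\operatorname{div}_{e'}f,
$$
so these are the constraints of Algorithm 1.

**Lemma 7.** *For $t>0$, the words in $y$ are linearly independent, and $V_e^{\rho,d}(t)$ is positive and nondecreasing in $t$.*

*Proof.* Independence follows by considering the terms of highest degree in $z$. The same argument and $s_e\ne0$ give positivity. For $t'\ge t$, write $y'=y+\sqrt{t'-t}\,z'$ with new noise $z'$. The conditional expectation of $f(y')$ given $u,z$ pairs the letters $z'$ and replaces the enclosed subwords by traces. It is therefore a polynomial in $y$ of degree at most $d$. It satisfies the constraints if $f$ does, and its error is no larger. ∎

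**Lemma 8.** *Define*
$$
v_e^0=\sum_kr_k\theta_{ek}^2,\qquad t_e^l=\frac{\sigma_e^2+(1-p_e)v_e^{l-1}}{m_e},\qquad v_e^l=V_e^{\rho,d}(t^l). \tag{10}
$$
*At iteration $l$, traces of polynomials in the factors and $\mathbf Y$ converge in probability to those in $u$ and $s+\sqrt{t^l}z$. This holds jointly with any further independent Gaussian blocks. The loss converges to $v_e^l$.*

*Proof.* Let $\boldsymbol\zeta_e=\mathbf 1-\boldsymbol\Omega_e/p_e$, where $\mathbf 1$ is the matrix of ones. Its entries are bounded, with mean $0$ and variance $\chi_e=(1-p_e)/p_e$. With $p_e$ in place of $\hat p_e$, Step 2 reads
$$
\mathbf Y_e=\mathbf X_e+\mathbf W_e,\qquad\mathbf W_e=\boldsymbol\zeta_e\circ\mathbf D_e,\qquad\mathbf D_e=\hat{\mathbf S}_e-\mathbf X_e.
$$
We use a graph expansion of the kind developed by Male (2020).

*Step 1: diagrams.* Call a matrix *masked* if it is built from the normalized Gaussian matrices by transposes, products, linear combinations and entrywise products with the $\boldsymbol\zeta_e$. The index sums may be restricted by conditions on which indices coincide.

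The trace of a masked monomial is a sum over labelings of the corners of a polygon. Each side carries a Gaussian entry. Each mask entry is a chord spanning the subword to which it was applied, so any two chords are nested or disjoint. The outermost chords within a chord are its *children*.

Apply Wick's formula to the $2j$ sides. A pairing glues them into a connected graph with $j$ edges, so it leaves at most $j+1$ free labels, against a normalization of $n^{-j-1}$. Only trees, that is, noncrossing pairings, contribute in the limit, and only with distinct labels on distinct vertices. In a product of two traces, pairings that join the polygons and labelings that share a label contribute $O(1/n)$. Hence the trace converges in mean square to a constant.

The vertices of the tree partition the corners into noncrossing *classes*. If two corners are in one class, they cut the polygon into two arcs. Sides are then paired within each arc, and every other class lies inside one arc. The two ends of a chord are always in different classes, since they index different sets.

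There are two consequences. First, masked matrices that differ by $o_P(1)$ in $\|\cdot\|_2$ may be interchanged in products and under masks. This follows from Cauchy–Schwarz, tightness of all traces, and boundedness of the masks. It also lets us replace convergent random coefficients, including $\hat p_e$, by their limits. Second, for a masked monomial $L$ on set $a$, the diagram for $n^{-1}\sum_iL[i,i]^2$ splits into two halves, with limit $(\lim\operatorname{tr}L)^2/\nu_a$. Thus
$$
\|\operatorname{diag}(L)-\bar L\,\mathbf I\|_2=o_P(1). \tag{11}
$$

*Step 2: pruning.* Call two chords *matched* if their ends lie in the same two classes. Suppose that in all earlier iterations the fitted polynomials converge, so that their limits have zero limiting divergence. We show inductively that $\mathbf W$ may be replaced by a masked matrix in which no chord is matched with one of its children. There is nothing to prove at the first iteration.

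Expand $\mathbf D_e[i,j]$ in entries of $\mathbf X$ and of the previous, already pruned, matrices $\mathbf W'$. Delete every term that contains a factor $\mathbf W'_{e'}[i,j]$ with $e'$ parallel to $e$. If a term has two such factors, or has one in transposed position, then its corners contain the crossing pattern $i,j,i,j$. By Step 1, these terms contribute $o_P(1)$ in $\|\cdot\|_2$. The deleted part is therefore, up to $o_P(1)$,
$$
\sum_{e'}\ \sum_{f=L\mathbf Y_{e'}R}\operatorname{diag}(L)\,\mathbf W'_{e'}\operatorname{diag}(R),
$$
where the inner sum is extended linearly over the words of $f$. By (11), this equals $\sum_{e'}(\operatorname{div}_{e'}f)\mathbf W'_{e'}+o_P(1)=o_P(1)$.

*Step 3: pruned matrices obey the Gaussian rule.* In a contributing diagram every chord is matched, because the masks have mean zero.

Suppose that $c=(i,j)$ and $c'=(i',j')$ are matched, with $i,i'$ in one class and $j,j'$ in another. Since classes do not cross, the two arcs that join $c$ to $c'$ are $[i,i']$ and $[j,j']$. No class meets both arcs. Say that a chord lies *between* $c$ and $c'$ if it has an end on each arc.

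Let $c_1$ lie between $c$ and $c'$ without being matched with them. Then any chord $c_2$ matched with $c_1$ also lies between them. Indeed, one end class of $c_1$ is interior to an arc, so $c_2$ has an end interior to that arc. It crosses neither $c$ nor $c'$, so its other end is on one of the two arcs. The class of that end forces it onto the opposite arc.

It follows that no chord is matched with a descendant. Otherwise, choose such a pair $c,c'$ with the fewest generations between them. By pruning there is an intermediate chord $c_1$, and by minimality it is not matched with $c$. Then $c_1$ and its match form a closer nested pair, a contradiction. Also, three disjoint matched chords would make two classes cross. So the chords are matched in pairs, and the two chords of a pair belong to the same block.

Now consider $\operatorname{tr}(\mathbf W_e^Tw)$, where $w$ is a word in the Gaussian matrices and the current $\mathbf W$. Let $c$ be the outer chord of the first letter, and let $c'$ be its match. If $c'$ had a parent, that parent would lie between $c$ and $c'$. So would its match, and these two would be nested. Hence $c'$ is the outer chord of a letter of $w$. Noncrossing fixes its orientation, so $w=L\mathbf W_eR$.

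The diagram now splits into diagrams for $L$, $R$ and $\mathbf D_e^T\mathbf D_e$, which share no mask entry. Conversely, any three contributing diagrams of these types join in this way. For this, note that the argument about descendants used zero means only for intermediate chords, so it also shows that no chord of $\mathbf D_e^T\mathbf D_e$ is matched with $c$. The two classes of $c$ are each counted twice in the split. Therefore
$$
\operatorname{tr}(\mathbf W_e^Tw)=\frac{\chi_e\|\mathbf D_e\|_2^2}{\nu_a\nu_b}\sum_{w=L\mathbf W_eR}\operatorname{tr}L\,\operatorname{tr}R+o_P(1).
$$
This is rule (9), and it determines all limiting traces by induction on the number of letters $\mathbf W$. Thus the $\mathbf W_e$ have the same joint limit as new independent Gaussian blocks.

*Step 4: induction.* At iteration $l$, the zero divergence of the previous fit makes it orthogonal in the limit to $\mathbf E_e$. Hence $\|\mathbf D_e\|_2^2\to\rho(v_e^{l-1}+\sigma_e^2)$. The total noise level of $\mathbf Y_e$ is
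$$
\frac{\rho}{\nu_a\nu_b}\big[\sigma_e^2+\chi_e(v_e^{l-1}+\sigma_e^2)\big]=t_e^l>0.
$$
The limiting Gram matrix of the words is invertible by Lemma 7. The constraints are independent, since $\operatorname{div}_{e'}\mathbf Y_{e''}=\delta_{e'e''}$. So the fitted coefficients converge to those of the limiting problem. Under the constraints,
$$
\|y_e-f(y)\|_2^2=\|s_e-f(y)\|_2^2+t_e^l\nu_a\nu_b,
$$
and so the limiting loss is $V_e^{\rho,d}(t^l)$. ∎

Proposition 3 follows from (10) and Lemma 7, since $v^1\le v^0$ and $V^{\rho,d}$ is nonincreasing in $d$. The same comparison shows that the limiting loss cannot decrease if $\sigma$ is increased or other blocks are discarded.

Put $V^\rho=\inf_dV^{\rho,d}$ and $t_e^\rho=[\sigma_e^2+(1-p_e)v_e(\rho)]/m_e$. Then
$$
t>t^\rho\text{ in every coordinate}\quad\Longrightarrow\quad v_e(\rho)\le V_e^\rho(t). \tag{12}
$$

### A.3 Proof of Theorem 4

We first establish two lemmas. Let $g_e$ be the orthogonal projection of $s_e$ onto the closure of the polynomials in $y$, and let $\mu_e(t)=\|g_e-s_e\|_2^2$.

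**Lemma 9.** *Suppose that the ratios $t_e/t_{e'}$ and $\mu_e/(\rho t_e)$ are bounded over sampled blocks. Then, uniformly as $\rho\to0$,*
$$
\sqrt{\rho V_e^\rho(t)}\le\sqrt{\mu_e(t)}+O(\rho\sqrt{t_e}).
$$

*Proof.* For parallel $e,e'$, put $\alpha_{ee'}=\langle g_e,z_{e'}\rangle/(\sqrt{t_{e'}}\nu_a\nu_b)$. Since $g_e-s_e$ is orthogonal to $y_{e'}-g_{e'}$,
$$
\sqrt{t_{e'}}\langle g_e,z_{e'}\rangle=\langle g_e-s_e,y_{e'}-s_{e'}\rangle=\langle g_e-s_e,g_{e'}-s_{e'}\rangle.
$$
Hence $\alpha=O(\rho)$. The family $f=(I-\alpha)^{-1}(g-\alpha y)$ is orthogonal to every $z_{e'}$, and
$$
f-s=(I-\alpha)^{-1}\big(g-s-\alpha\sqrt t\,z\big).
$$
This gives the bound. Approximating $g$ by polynomials, and recomputing $\alpha$, gives admissible polynomials that converge to $f$. ∎

**Lemma 10.** *Fix $t>0$ and let $\rho\to0$.*

*(a) For each sampled block, $\limsup\mu_e(t)/\rho\le V_e(t)$. Under Condition R, the same holds for each target in Theorem 6, regarded as an unsampled block.*

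*(b) For each $(a,k)$ there are polynomials $g_\rho$ with $\|g_\rho(y)\|_2^2=O(\rho)$ and $\|(1_a-g_\rho(y))u_{ak}\|_2^2/\rho\to r_k\bar q_{ak}$.*

*Proof.* Rescale so that $y_e=\sum_k\kappa_{ek}u_{ak}u_{bk}^*+z_e$.

*Step 1: a model for the terms of order $\rho$.* We use the Fock space representation of free noise. Let $\mathcal H_k$ be the real Hilbert space with orthonormal basis the finite walks along sampled blocks. Let $\mathsf u_{ak}$ be the walk of length zero at $a$, and let $1_a$ project onto the walks that end at $a$. On $\bigoplus_k\mathcal H_k$, use the trace $\operatorname{Tr}_r=\sum_kr_k\operatorname{Tr}_{\mathcal H_k}$.

For $e=ab$, let $\ell_{ea}$ extend a walk that ends at $b$ along $e$ and multiply it by $\sqrt{\nu_a}$. It sends all other walks to zero. These operators have orthogonal ranges, and $\ell_{ea}^*\ell_{ea}=\nu_a1_b$. Define
$$
\mathsf z_e=\ell_{ea}+\ell_{eb}^*,\qquad\mathsf y_e=\sum_k\kappa_{ek}\mathsf u_{ak}\mathsf u_{bk}^*+\mathsf z_e.
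$$
For a word $w$,
$$
\langle\mathsf u_{ak},w(\mathsf z)\mathsf u_{bk'}\rangle=\delta_{ab}\delta_{kk'}\operatorname{tr}w(z)/\nu_a,
$$
because both sides are the same sum over noncrossing pairings. The vectors $\mathsf u_{ak}$ generate the whole space under $\mathsf z$. Hence a self-adjoint polynomial has the same spectrum at $\mathsf z$ as at $z$.

By Wick's formula, $u_{ak}^*w(z)u_{bk'}$ differs from the same scalar by an operator of bounded norm and $\|\cdot\|_2=O(\rho)$. The projection onto a factor index set has $\|\cdot\|_2=O(\sqrt\rho)$. Consequently,
$$
\rho^{-1}\operatorname{tr}A\to\operatorname{Tr}_r\mathsf A \tag{13}
$$
for every word $A$ in $z$ and the $u_{ak}u_{bk}^*$ that contains at least one of the latter. Here $\mathsf A$ is the corresponding operator on walks.

Split $\mathcal H_k$ according to the component of the graph $\{e:\kappa_{ek}>0\}$ in which a walk starts. Call the summands *pieces*. The *weights* of a piece are $\kappa_{ek}$ on its component and zero elsewhere. Each $\mathsf y_e$ preserves every piece.

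*Step 2: an isolated eigenvector.* Fix the weights $\kappa$ of a piece with $q=q(\kappa)\ne0$. Consider
$$
M(y)=\sum_a\Big(\nu_a+\sum_{e\ni a}\kappa_e^2\Big)1_a-\sum_e\kappa_e(y_e+y_e^*),
$$
which is a form of the spectral operator studied by Mergny et al. (2024). Put
$$
\Gamma=\sum_a\frac{\nu_a}{\bar q_a}1_a,\qquad Q=\sum_a\sum_{e\ni a}\frac{\bar q_a\kappa_e}{\nu_a}\ell_{ea}.
$$
Expanding and using (3) gives $M(\mathsf z)=(1-Q)^*\Gamma(1-Q)$.

Moreover, $Q^*1_aQ=\sum_bB_{ab}1_b$, where $B_{ab}$ is the sum of $\bar q_a^2\kappa_e^2/\nu_a$ over the blocks joining $a$ and $b$. The matrix $B$ is supported on the component, where $(Bq)_a=\bar q_aq_a<q_a$. So $B$ and $Q$ have spectral radius less than one, and $M(\mathsf z)$ is invertible.

Since $M(\mathsf y)-M(\mathsf z)$ has finite rank, the kernel of $M(\mathsf y)$ is finite dimensional and isolated from the rest of the spectrum. Its projection is $\Pi=\varphi(M(\mathsf y))$, for a smooth function $\varphi$ with $\varphi(M(\mathsf z))=0$.

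Consider a piece with weights $\kappa'$, and write $\mathsf u_a$ for its walks of length zero. As $Q^*\mathsf u_a=0$, a vector $x$ of this piece is in the kernel exactly when
$$
x=Qx+\sum_ac_a\mathsf u_a,\qquad\frac{\nu_a}{\bar q_a}c_a=\sum_{e=ab}\kappa_e\kappa_e'c_b.
$$
Here $c_a=\langle\mathsf u_a,x\rangle$, and $c_a=0$ outside the component. Write $x_a=1_ax$. Then $\ell_{ea}^*x=\bar q_a\kappa_ex_b$, and hence
$$
\begin{aligned}
\|x_a\|^2&=c_a^2+\textstyle\sum_bB_{ab}\|x_b\|^2,\\
\langle x,\mathsf y_ex\rangle&=\kappa_e'c_ac_b+\kappa_e\big(\bar q_a\|x_b\|^2+\bar q_b\|x_a\|^2\big),\\
\|\mathsf y_ex\|^2&=\kappa_e'^2c_b^2+\nu_a\|x_b\|^2\qquad\text{if }\kappa_e=0.
\end{aligned} \tag{14}
$$
The last identity also holds for $\mathsf y_e^*$ with $a$ and $b$ exchanged.

If $\kappa'=\kappa$, then (3) and the Perron–Frobenius theorem show that the kernel in this piece is spanned by one vector $\xi$, with $c=q$. The first identity gives $\|\xi_a\|^2=q_a$. Therefore
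$$
\|\mathsf u_a\mathsf u_b^*-\xi_a\xi_b^*\|_{HS}^2=1-q_aq_b. \tag{15}
$$

*Step 3: separating the modules.* The kernel may also meet pieces with other weights. Compress $1_a$, $\mathsf y_e+\mathsf y_e^*$, $\mathsf y_e^*\mathsf y_e$ and $\mathsf y_e\mathsf y_e^*$ by $\Pi$. The compressions preserve pieces, so $\xi$ is an eigenvector of each. Let $\Pi'$ project onto their joint eigenspace containing $\xi$, within the range of $\Pi$. In finite dimensions, $\Pi'$ is a polynomial in the compressions.

Let $x$ in this eigenspace belong to a piece with weights $\kappa'$, and scale it so that $\|x\|=\|\xi\|$. The left sides of (14) agree for $x$ and $\xi$. The first identity gives $|c_a|=q_a$. The second gives $\kappa'_e=\kappa_e$ wherever $\kappa_e>0$. The third gives $\kappa'_e=0$ on every other block that touches the component. Since $\kappa'$ has connected support, $\kappa'=\kappa$.

Thus $\Xi_{ab}=\|\xi\|^2\,1_a\Pi'1_b$ equals $\xi_a\xi_b^*$ on each piece with weights $\kappa$, and is zero on all other pieces.

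For (a), sum the operators $\Xi_{ab}$ over the distinct weight vectors, each multiplied by its loading in block $e$. Pieces with equal weights have equal loadings in a sampled block. Under Condition R they also have the same rectangle and scale, and hence equal loadings in every target. By (15), the squared error under $\operatorname{Tr}_r$ is $V_e(t)$.

For (b), use $\Xi_{aa}/q_{ak}$, or zero if $q_{ak}=0$. This projects $\mathsf u_{ak}$ onto $\xi_a$ and leaves a residual of squared norm $\bar q_{ak}$.

*Step 4: positive $\rho$.* Evaluate the same expressions at $y$, with $\varphi(M(y))$ in place of each $\Pi$. The results are norm limits of polynomials in $y$. It remains to extend (13) to the squared norms in (a) and (b).

Choose a polynomial $\varphi_1$ within $\varepsilon$ of $\varphi$ in $C^1$, on an interval that contains all the spectra. For self-adjoint operators, $\|f(A)-f(A')\|_2\le\operatorname{Lip}(f)\|A-A'\|_2$. Since $\varphi(M(z))=0$ and $\|M(y)-M(z)\|_2=O(\sqrt\rho)$, we have $\|\varphi(M(y))\|_2=O(\sqrt\rho)$ and
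$$
\big\|\varphi(M(y))-[\varphi_1(M(y))-\varphi_1(M(z))]\big\|_2=O(\varepsilon\sqrt\rho).
$$
In the squared norms, every monomial that contains a factor $\varphi(M(y))$ contains a second such factor or a factor $u_{ak}u_{bk}^*$. Making these replacements therefore changes $\rho^{-1}\operatorname{tr}$ by $O(\varepsilon)$. It likewise changes $\operatorname{Tr}_r$ by $O(\varepsilon)$. After the replacements, every word contains some $u_{ak}u_{bk}^*$, so (13) applies. Let $\varepsilon\to0$. ∎

Theorem 4 now follows in two parts.

*Upper bound.* Let $\bar t=\limsup_{\rho\to0}t^\rho$, taken coordinatewise. For $t>\bar t$, (12) and Lemmas 9 and 10 give $\limsup v_e(\rho)\le V_e(t)$. Letting $t\downarrow\bar t$ gives $m_e\bar t_e\le\sigma_e^2+V_e(\bar t)$. By Proposition 2,
$$
\limsup_{\rho\to0}t^\rho\le t^*,\qquad\limsup_{\rho\to0}v_e(\rho)\le v_e^*. \tag{16}
$$
Projecting the estimate onto a large Frobenius ball makes its loss uniformly integrable. Hence $\limsup_n\mathrm{MMSE}_e\le v_e(\rho)$.

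*Lower bound.* We use an area argument in the manner of Méasson et al. (2008) and Reeves and Pfister (2019). Here $o(1)$ refers to $n\to\infty$ followed by $\rho\to0$.

At sampling rates $\lambda m$, let $I(\lambda)$ be the mutual information between the factors and the data, multiplied by $2/(\rho n^2)$. Let $\beta_e(\lambda)$ be the Bayes error for one entry of $\mathbf S_e$ when that entry is withheld. It is bounded and nonincreasing in $\lambda$, and $(1-p_e)\beta_e\le\mathrm{MMSE}_e$. By the upper bound, $\beta_e(\lambda)\le v_e^*(\lambda m)+o(1)$ for sampled $e$.

The derivative of the mutual information in the sampling probability of one entry is the conditional information in that entry. By the Gaussian maximum entropy inequality, it is at most $\frac12\log(1+\beta_e/\sigma_e^2)$. For fixed $\Lambda$, therefore,
$$
I(\Lambda)\le\int_0^\Lambda\sum_em_e\log\big(1+\beta_e(\lambda)/\sigma_e^2\big)\,d\lambda+o(1). \tag{17}
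$$

Next we bound $I(\Lambda)$ from below. Fix $t>t^*(\Lambda m)$. By (16) and Lemma 8, running Algorithm 1 and adding independent noise produces matrices with limit $s+\sqrt t\,z$. Apply the polynomial of Lemma 10(b) to them, and let $\mathbf P$ project onto the leading $j=\lceil\sqrt\rho\,n\rceil$ left singular vectors of the result. The other singular values are $O(\rho^{1/4})$ with probability tending to one, so
$$
\mathbb E\|(\mathbf I-\mathbf P)\mathbf U_{ak}\|_F^2\le(\bar q_{ak}+o(1))\,n_aH_k.
$$
Apply the maximum entropy inequality on the ranges of $\mathbf I-\mathbf P$ and $\mathbf P$. Twice the information between $\mathbf U_{ak}$ and the data is then at least
$$
(n_a-j)H_k\log\frac{n_a-j}{n_a(\bar q_{ak}+o(1))}-jH_k\log\frac{n_a}j.
$$
The factor matrices are independent, so these bounds add. Letting $t\downarrow t^*(\Lambda m)$ gives
$$
I(\Lambda)\ge\sum_{a,k}\nu_ar_k\log(1/\bar q_{ak})-o(1), \tag{18}
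$$
with $q$ evaluated at $t^*(\Lambda m)$.

Let $\mathcal I(\lambda)$ be the minimum of $\Psi$ at rates $\lambda m$. We have $\Psi\ge0$, and the choice $t=\sigma^2/(\lambda m)$ shows that $\mathcal I(0+)=0$. The envelope theorem and (4) give
$$
\mathcal I(\Lambda)=\int_0^\Lambda\sum_em_e\log\big(1+v_e^*(\lambda m)/\sigma_e^2\big)\,d\lambda. \tag{19}
$$
By (3), $G=\sum_a\nu_a\log(1/\bar q_a)+\sum_e\kappa_e^2\bar q_a\bar q_b$. As $\Lambda\to\infty$, (4) gives $t^*=O(1/\Lambda)$. Then (8) gives $v_e^*=O(1/\Lambda)$ and $\kappa_{ek}^2\bar q_{ak}\bar q_{bk}=O(1/\Lambda)$. The second sum in $\Psi$ is at most $\sum_e\Lambda m_e(v_e^*/\sigma_e^2)^2=O(1/\Lambda)$. So the sum in (18) equals $\mathcal I(\Lambda)-O(1/\Lambda)$.

Suppose that $\beta_e(1)\le v_e^*-2\varepsilon$ for a sampled block, along subsequences of $\rho$ and $n$. By monotonicity and continuity, $\beta_e(\lambda)\le v_e^*(\lambda m)-\varepsilon$ on a fixed interval to the right of $1$. Along these subsequences, Fatou's lemma with (17) and (19) gives $I(\Lambda)\le\mathcal I(\Lambda)-c+o(1)$, where $c>0$ does not depend on large $\Lambda$. This contradicts (18).

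The lower bound follows for sampled blocks, and with (16) it gives $v_e(\rho)\to v_e^*$. For an unsampled block with nonzero signal, supply extra observations with $m_e=\varepsilon$ and $\sigma_e=1$. This can only reduce the Bayes error. Let $\varepsilon\to0$ and use the continuity in Proposition 2. ∎

### A.4 Proof of Theorem 5

Part (a) needs a bound that holds down to zero noise at fixed $\rho$. For $\bar t>0$, define
$$
\phi_e=\sum_{(a,k):\ e\in\mathcal N_{ak}}\nu_ar_k\,\frac{\theta_{ek}^2/\bar t_e}{\sum_{e'\in\mathcal N_{ak}}\theta_{e'k}^2/\bar t_{e'}}.
$$

**Lemma 11.** *For fixed $\bar t$, uniformly over small $\lambda,\rho>0$,*
$$
V_e^\rho(\lambda\bar t)\le\lambda\bar t_e\big[\phi_e+O(\sqrt\lambda+\sqrt\rho)\big].
$$

*Proof.* Rescale the blocks so that $\bar t=1$. Let $s_a,z_a,y_a$ concatenate the sampled blocks at $a$, transposed when $a$ is a column set. Then $s_a=\sum_ku_{ak}b_k^*$, where $b_k$ stacks the operators $\theta_{ek}u_{bk}$ over the blocks $e=ab$, and the sum is over $k$ with $\mathcal N_{ak}\ne\emptyset$. In operator norm,
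$$
b_k^*b_{k'}=\delta_{kk'}\sum_{e\in\mathcal N_{ak}}\theta_{ek}^2+O(\sqrt\rho).
$$
So the nonzero singular values of $s_a$ lie in a fixed interval $[c,C]$ with $c>0$.

Let $P_a$ be the range projection of $s_a$, and let $\hat P_a$ be the spectral projection of $y_ay_a^*$ above $c^2/4$. For small $\lambda$ there is a spectral gap, so $\hat P_a$ is a limit of polynomials in $y$. First-order perturbation gives
$$
\hat P_a=P_a+\sqrt\lambda(A_a+A_a^*)+O(\lambda),\qquad A_a=(1_a-P_a)z_as_a^+,
$$
where $s_a^+$ is the pseudoinverse. Thus
$$
\hat P_ay_e\hat P_b-s_e=\sqrt\lambda\,(A_as_e+s_eA_b^*+P_az_eP_b)+O(\lambda).
$$
All terms have range of trace $O(\rho)$, so the remainder has $\|\cdot\|_2=O(\lambda\sqrt\rho)$. The terms $A_as_e$ and $s_eA_b^*$ are orthogonal. By (9), $\|P_az_eP_b\|_2=O(\rho)$ and $\|A_as_e\|_2^2\le\nu_a\|s_a^+s_e\|_2^2$.

The quantity $\|s_a^+s_e\|_2^2$ is the trace of the $e$th diagonal block of the projection onto the span of the $b_k$. It equals
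$$
\rho\sum_kr_k\frac{\theta_{ek}^2}{\sum_{e'\in\mathcal N_{ak}}\theta_{e'k}^2}+O(\rho^{3/2}).
$$
Hence $\mu_e\le\rho\lambda[\phi_e+O(\sqrt\lambda+\sqrt\rho)]$, and Lemma 9 completes the proof. ∎

For both parts of the theorem, let all $\sigma_e$ be equal and decrease to zero. Then $t^*$ decreases to a limit $t^0$. Let $\mathcal E=\{e:t^0_e>0\}$. On $\mathcal E$ the $\kappa_{ek}$ stay bounded. If $\mathcal N_{ak}\not\subseteq\mathcal E$, then some $\kappa_{ek}$ at $a$ diverges, and (8) gives $\bar q_{ak}\to0$.

*Proof of (a).* Discard the blocks in $\mathcal F_+$, which cannot reduce the error. The deficit in the remaining design is $\Delta(\mathcal F\cup\mathcal F_+)-\Delta(\mathcal F_+)$, and this is negative for every nonempty $\mathcal F$. We work in that design. By (4),
$$
m(\mathcal E)=\lim\sum_kr_k\sum_{e\in\mathcal E}\kappa_{ek}^2\big(\bar q_{ak}q_{bk}+q_{ak}\bar q_{bk}+\bar q_{ak}\bar q_{bk}\big).
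$$
Terms that contain a factor $\bar q_{ak}$ with $\mathcal N_{ak}\not\subseteq\mathcal E$ vanish in the limit. By (7), the rest sum to at most $\operatorname{par}(\mathcal E)$. Hence $\mathcal E$ is empty, and $t^*\to0$.

We choose $\bar t$ by matrix scaling, whose connection with Hall's condition is classical (see Linial et al., 2000). Take $\eta>0$ such that $(1-2\eta)m(\mathcal F)>\operatorname{par}(\mathcal F)$ for all nonempty $\mathcal F$. Over $\gamma\le0$, minimize
$$
\sum_{(a,k):\ \mathcal N_{ak}\ne\emptyset}\nu_ar_k\log\sum_{e\in\mathcal N_{ak}}\theta_{ek}^2\exp(\gamma_e)-(1-2\eta)\sum_em_e\gamma_e.
$$
Up to a bounded term, this equals $\int_0^\infty[(1-2\eta)m(\mathcal F_x)-\operatorname{par}(\mathcal F_x)]\,dx$, where $\mathcal F_x=\{e:\gamma_e<-x\}$. It is therefore coercive. At a minimizer the partial derivatives are nonpositive. With $\bar t_e=\exp(-\gamma_e)$, this says that $\phi_e\le(1-2\eta)m_e$.

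By Lemma 11, there is $\lambda_0>0$ such that
$$
V_e^\rho(\lambda\bar t)\le(1-\eta)m_e\lambda\bar t_e
$$
for all $0<\lambda\le\lambda_0$ and all small $\rho$. Choose a common noise level $\sigma_0>0$ at which $t^*<\lambda_0\bar t$. By (16) and monotonicity in $\sigma$, we have $t^\rho<\lambda_0\bar t$ for all small $\rho$ and all $\sigma\le\sigma_0$.

Let $\lambda=\max_et_e^\rho/\bar t_e$. Applying (12) at $\lambda'\bar t$ and letting $\lambda'\downarrow\lambda$ gives $v_e(\rho)\le(1-\eta)m_e\lambda\bar t_e$. By the definition of $t^\rho$,
$$
\lambda\le\max_e\frac{\sigma_e^2}{m_e\bar t_e}+(1-\eta)\lambda.
$$
So $\lambda$ and $v_e(\rho)$ are $O(\max_e\sigma_e^2)$. If some $\sigma_e>\sigma_0$, the same conclusion follows from $v_e(\rho)\le v_e^0$. ∎

*Proof of (b).* Return to the full design, and let $\mathcal G=\mathcal F_-\setminus\mathcal E$. By (4),
$$
m(\mathcal G)\ge\sum_kr_k\sum_{e\in\mathcal G}\kappa_{ek}^2\big(\bar q_{ak}q_{bk}+q_{ak}\bar q_{bk}\big).
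$$
Consider a pair $(a,k)$ such that $\mathcal N_{ak}$ is contained in $\mathcal F_-$ and meets $\mathcal G$. Then $\bar q_{ak}\to0$, and (3) gives
$$
\sum_{e\in\mathcal N_{ak}}\kappa_{ek}^2\bar q_{ak}q_{bk}=\nu_aq_{ak}\to\nu_a.
$$
The blocks in $\mathcal E$ contribute nothing to this limit. Summing over these pairs gives $m(\mathcal G)\ge\operatorname{par}(\mathcal F_-)-\operatorname{par}(\mathcal F_-\cap\mathcal E)$, that is, $\Delta(\mathcal F_-\cap\mathcal E)\ge\Delta(\mathcal F_-)$.

By minimality, $\mathcal F_-\subseteq\mathcal E$. Monotonicity in $\sigma$ now gives $v_e^*\ge m_et_e^0>0$ for $e\in\mathcal F_-$ at all positive noise levels. Theorem 4 completes the proof. ∎

### A.5 Proof of Theorem 6

By Lemma 8 we may compute traces in the limit model. To verify (5), expand its left side into noncrossing pairings, and consider the class of the factor index in the first letter. This class selects $2l$ letters from one module $k$, and it contributes $\rho r_k\vartheta_k^{2l}$. Between consecutive selected letters, the adjacent factors $u_{ak}^*$ and $u_{ak}$ are paired. They enclose a word $L$ that is paired internally and contributes $\bar L$. This proves (5).

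For $y_e$ we sum (5) over rectangles. By (9), the noise changes only the coefficient with $l=1$, which proves (6). In the expansion, the term with all $L_j$ empty is the coefficient of the whole walk, and the other terms involve shorter walks. So Step 1 of Algorithm 2 is consistent.

The walks in Step 2 exist by connectedness. The system (6) is unit triangular when the candidates are ordered by inclusion of their sampled blocks, so Step 2 is consistent. The approximation in Step 3 exists by the Stone–Weierstrass theorem. Once $h\ge\max_k\vartheta_k$, its limiting error is at most $\sum_k\rho r_k/h$.

The limiting Gram matrix in Step 4 is invertible by Lemma 7. As $n\to\infty$ and then $h\to\infty$, the loss therefore tends to that of the best polynomial of degree at most $d$ for the target. The argument of Lemma 7 shows that this loss is nondecreasing in $t$, and it is nonincreasing in $d$. Now (16), Lemma 10(a) and continuity give the stated value as an upper bound.

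The target is an unsampled block with loadings $\theta_k\mathbf 1\{\mathcal R_k\in\mathcal L\}$. Theorem 4 therefore gives the same value as a lower bound for every estimator. After projection onto a Frobenius ball, as in Section A.3, this bound applies to Algorithm 2 as well. ∎
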